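# Labelling degradation mechanisms by compound interventions: Bell-number bounds on the number of test sessions

Claude

*Autonomous unpublished manuscript*

## Abstract

Seeded fault tests attach mechanism names to the components of a mixed monitoring signal, and every test is expensive. BahooToroody and Abaei determined the ambiguity that remains when $n$ mechanisms are labelled in $n$ single-mechanism sessions. This paper asks how few sessions give exactly the same ambiguity when several mechanisms may be seeded together. Four conditions are assumed: (i) healthy references that remove nuisance effects; (ii) constant, linearly independent signatures; (iii) one seeded state per session, with each intensity an unknown increasing function of its own measured severity; and (iv) spanning passive variation. Let $b(n)\sim\log n/\log\log n$ be the least $m$ for which the Bell number $\mathcal B_{m+1}$ exceeds $n$. Theorem 1 shows that every system needs at least $b(n)$ sessions. Suppose that each labelled mechanism sometimes occurs alone in passive operation and that the responses are continuous at zero. Theorem 2 then gives a design with $b(n)+3$ sessions, or $b(n)+2$ for large $n$, with severities chosen from an envelope of the responses. Every on/off design needs more than $\log_2 n$. Under the same passive condition, $(1+o(1))b(n)$ sessions suffice without an envelope or continuity. Some passive condition is necessary, because there are systems that require all $n$ sessions. In an example, nine mechanisms need exactly four.

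## Nomenclature

| Symbol or term | Engineering meaning |
|---|---|
| $K,L,U,n$ | Number of mechanisms, labelled and unlabelled sets, and number of labelled mechanisms |
| $A,z,S$ | Signature matrix, intensity vector and passive intensity support |
| $m,m^*$ | Number of intervention sessions and its minimum |
| $l_{ki},h_k$ | Severity of mechanism $k$ in session $i$, and its intensity response |
| $Z,Z_k$ | Matrix of seeded intensities and its row for mechanism $k$ |
| $T,R_L^S$ | Intensity coordinate change and ambiguity set under single-mechanism tests |
| $\pi_k,\Lambda_k$ | Tie partition and certificate of mechanism $k$ |
| $\lambda_t,f_k$ | Severity levels and sequence of level indices |
| $\mathcal B_N$ | Bell number, the number of partitions of $N$ objects |
| LL0, CL1, LL2, PO | Anchored deconvolution, compound interventions, spanning and pure occurrence |

## 1 Introduction

A monitoring system supports targeted maintenance only if it can tell degradation mechanisms apart. A fouled cooler and a clogged filter, for example, can move the same temperatures and pressures. Controlled tests resolve this overlap by introducing a known fault and recording its effect. Each test takes the machine out of service. The design question is therefore how many tests the diagnosis requires.

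BahooToroody and Abaei [1] described every decomposition that remains possible after a set $L$ of mechanisms has been labelled. Their acquisition seeds one mechanism at a time and verifies that all others are absent. It uses at least $n=|L|$ seeded states. They list interventions on several mechanisms among the cases that need further theory. Such interventions are difficult to interpret because the map from severity to intensity is unknown. A record of measured severities then supplies only equalities and inequalities between intensities.

Three lines of earlier work bear on this question. In curve resolution, Manne [2] and Tauler et al. [3] used regions where components are known to be absent. Donoho and Stodden [4] used separability, the occurrence of each component alone, in nonnegative matrix factorization. In the model of [1], signatures have arbitrary signs and competing explanations need not be separable. Separability of the true system therefore does not reduce the ambiguity dimension [1, Corollary 2].

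Interventions with several targets are commonly designed through separating set systems [5,6]. They give logarithmic counts in causal discovery [7] and in linear causal representation learning [8,9]. A recent preprint obtains the exact count $\lceil\log_2(n+1)\rceil$ for a nonlinear model with paired observations [10]. These designs distinguish variables by the sets of experiments that target them. Their observation models differ from that of [1], so their bounds do not transfer directly.

The closest combinatorial problem is due to Ahlswede and Khachatrian [11]. They asked how many vectors in $\{0,1\}^m$ can be chosen so that none is a nonnegative combination of the others. Füredi and Ruszinkó [12] showed that the answer is $(1-o(1))2^m$. Section 4 identifies this with the on/off case of the present problem.

This paper shows that repeated severity levels can go below the $\log_2 n$ limit of on/off designs. The relevant object is the partition of the sessions into groups of equal severity. Theorem 1 turns the number of partitions into a lower bound for every system. Theorem 2 comes within three sessions of it under pure passive occurrence and continuity at zero. The construction takes a level set of one statistic and then uses convexity, a device familiar from Behrend [13]. A second construction uses the balanced words of permutation modulation [14]. Table 1 relates the results to earlier work.

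**Table 1.** Present results and the closest earlier work.

| Result | Closest prior result | New element |
|---|---|---|
| Lemma 1 | Ambiguity set of [1] | The same argument, extended to compound sessions |
| Theorem 1 | Separating systems [5,6] | Bell-number lower bound for every system |
| Theorem 2 | $n$ sessions [1]; $(1-o(1))2^m$ binary vectors [12] | Optimal count to within three, under pure occurrence and continuity at zero |
| Theorem 3 | Balanced words [14] | Asymptotically optimal count for all increasing responses, under pure occurrence |
| Propositions 1–3 | Passive ratios and perturbation question in [1] | Dependence on passive occurrence and on seeding errors |

## 2 Compound intervention record and hypotheses

The sensor model is that of [1]:

$$x=Az+B\,g(w)+c_u+\varepsilon. \tag{1}$$

Here $A\in\mathbb R^{p\times K}$ holds the signatures and $z\in\mathbb R^K_{\ge0}$ the intensities. The term $Bg(w)$ is the effect of the measured operating condition, with a known basis $g:\mathbb R\to\mathbb R^d$. The vector $c_u$ is a session offset. The noise $\varepsilon$ has one common law and is independent of $z$ and $w$. A cell is a group of observations with the same session, operating condition and recorded status. The record gives the exact law of $x$ in each cell. Intensity laws in passive cells are unrestricted apart from nonnegativity, and $S$ is their pooled support.

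**LL0 (anchored deconvolution).** Each session includes a healthy cell, where $z=0$. The basis $g$ has no intercept, and its differences between healthy cells of a common session together span $\mathbb R^d$. The noise has a characteristic function without zeros, and each of its coordinates has lower median zero.

Under LL0, the record determines $B$, the offsets, the noise law and the law of $Az$ in every cell [1, Lemma A.1]. Only this consequence is used.

**CL1 (compound intervention family).** The matrix $A$ is constant and has rank $K$. Each intervention session $i=1,\dots,m$ has one seeded state,

$$z^{(i)}_k=h_k(l_{ki}),\qquad k=1,\dots,K. \tag{2}$$

The severities $l_{ki}\ge0$ are recorded. Each response $h_k$ is unknown and strictly increasing, with $h_k(0)=0$. Every mechanism in $L$ has a positive severity in some session, and $n=|L|\ge1$. Mechanisms in the complement $U$ have severity zero in all intervention sessions.

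The array $(l_{ki})$ is the *design*. A run that visits several seeded states counts as several sessions. Index $0$ denotes the healthy state, so $l_{k0}=0$. Let $Z$ have columns $z^{(0)}=0,z^{(1)},\dots,z^{(m)}$ and rows $Z_k$.

**LL2 (spanning).** The set $S\cup\{e_k:k\in L\}$ spans $\mathbb R^K$.

LL0, CL1 and LL2 are assumed throughout. The next condition is used only where stated.

**PO (pure occurrence).** For every $j\in L$, the support $S$ contains a positive multiple of $e_j$.

These pure states carry no labels. PO is a property of the true system and is not imposed on competing explanations.

An explanation $(A',z',h')$ is *equivalent* to the true one if it has nonnegative intensities, satisfies CL1 with the recorded severities, and gives the same law of $Az$ in every cell. Theorem 1 of [1] states that, for single-mechanism sessions covering $L$, the equivalent signature matrices are exactly $AT^{-1}$ with $T$ in

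$$R_L^S=\{T\in GL_K:\ Tz\ge0\text{ on }S,\ \ Te_j=\alpha_je_j\text{ with }\alpha_j>0\text{ for }j\in L\}. \tag{3}$$

**Definition 1 (complete design).** A design is complete for a system if its equivalent signature matrices are exactly $\{AT^{-1}:T\in R_L^S\}$. The least number of sessions in a complete design is $m^*$.

Thus $m^*\le n$. If all mechanisms are labelled, a complete design recovers every named signature and intensity up to positive scale.

**Lemma 1 (equivalent explanations).** Let $T\in GL_K$ satisfy $Tz\ge0$ on $S$ and

$$\operatorname{sgn}\big((TZ)_{ki}-(TZ)_{ii'}^{[k]}\big)=\operatorname{sgn}(l_{ki}-l_{ki'}),\qquad\text{where }(TZ)_{ii'}^{[k]}:=(TZ)_{ki'}, \tag{4}$$

for all $k$ and all $0\le i,i'\le m$. That is, each row of $TZ$ has the same ties and strict inequalities as the corresponding severities. Then $A'=AT^{-1}$ and $z'=Tz$ give an equivalent explanation. If $S$ and the seeded states together span $\mathbb R^K$, every equivalent explanation has this form, with $z'=Tz$ in law.

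**Proof.** By Eq. (4), the assignment $h'_k(l_{ki})=(TZ)_{ki}$ is well defined, strictly increasing and zero at zero. Extend it piecewise linearly with positive slopes. The new intensities are nonnegative, and $A'z'=Az$.

The converse follows the argument of [1]. The degradation signals span the column space of $A$, so an equivalent $A'$ has the same column space. Hence $A=A'T$ for an invertible $T$. Since $A'$ is injective, $z'$ has the law of $Tz$ in each cell. Passive nonnegativity gives $Tz\ge0$ on $S$, and Eq. (2) for $h'$ gives Eq. (4). ∎

Every $T\in R_L^S$ satisfies Eq. (4), because it only rescales the nonzero rows of $Z$ by positive factors. Completeness therefore means that no further explanation is allowed.

## 3 Number of sessions required for labelling

The *tie partition* $\pi_k$ divides $\{0,\dots,m\}$ into blocks on which the severity of mechanism $k$ is equal. One partition *refines* another if each of its blocks lies inside a block of the other. Equality is included. Put

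$$b(n)=\min\{m:\mathcal B_{m+1}>n\}.$$

Lemma A.1 gives $b(n)\sim\log n/\log\log n$. Logarithms are natural unless a base is shown.

**Theorem 1 (lower bound).** Under LL0, CL1 and LL2, a complete design has no distinct $j,k\in L$ such that $\pi_k$ refines $\pi_j$. Consequently, every system has $m^*\ge b(n)$.

**Proof.** Suppose that $\pi_k$ refines $\pi_j$. Then $Z_j$ is constant on each block of $\pi_k$. For small $\eta>0$, the row $Z_k+\eta Z_j$ has the same ties and strict inequalities as $Z_k$. The matrix $T=I+\eta e_ke_j^\top$ is nonnegative and invertible, and it satisfies Eq. (4). It is not in $R_L^S$, since $Te_j=e_j+\eta e_k$. As $A$ is injective, Lemma 1 shows that the design is incomplete.

A complete design therefore has $n$ distinct tie partitions. None consists of a single block, because $l_{k0}=0$ and some $l_{ki}$ is positive. Hence $n\le\mathcal B_{m+1}-1$. ∎

The argument concerns the design actually carried out. It therefore also covers severities chosen in response to earlier observations.

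Theorem 1 excludes confusion between two mechanisms. A construction must also exclude mixtures of many mechanisms whose deviations cancel on the ties of mechanism $k$. This is the main difficulty: there are at most $m$ independent tie equations and $n-1$ mixing coefficients. Nonnegativity allows a single well-chosen equation to remove all of these coefficients.

A *certificate* for $k\in L$ is a linear functional $\Lambda_k$ on $\mathbb R^{m+1}$ with two properties. It vanishes on every vector that is constant on the blocks of $\pi_k$, and $\Lambda_k(Z_j)>0$ for all $j\in L\setminus\{k\}$.

**Lemma 2 (certificates).** Under PO, a design with a certificate for every $k\in L$ is complete.

**Proof.** By PO and LL2, $S$ spans $\mathbb R^K$. Every equivalent explanation thus comes from a matrix $T$ as in Lemma 1. PO gives $T_{kj}\ge0$ for all $k$ and all $j\in L$.

For $k\in U$, Eq. (4) gives $\sum_{j\in L}T_{kj}Z_j=0$. The rows $Z_j$ are nonnegative and nonzero, so these coefficients vanish. For $k\in L$, row $k$ of $TZ$ is constant on the blocks of $\pi_k$. Hence

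$$0=\Lambda_k\big((TZ)_k\big)=\sum_{j\in L\setminus\{k\}}T_{kj}\Lambda_k(Z_j), \tag{5}$$

and again all coefficients vanish. Thus $Te_j=T_{jj}e_j$ for $j\in L$. Invertibility gives $T_{jj}>0$. ∎

An *envelope* is a pair of functions, positive for $l>0$, such that

$$\underline h(l)\le h_k(l)/\beta_k\le\overline h(l)\quad(k\in L),\qquad \overline h(l)\to0\ \text{ as } l\downarrow0,$$

for some scales $\beta_k>0$. The scales need not be known. Responses that are continuous at zero always have an envelope, namely their pointwise minimum and maximum.

**Theorem 2 (construction).** Assume LL0, CL1, LL2 and PO, and let the labelled responses be continuous at zero. A complete design with $m$ sessions exists whenever

$$n\le\frac{\mathcal B_{m+1}-1}{\binom{m+1}{2}}. \tag{6}$$

For every $n$,

$$b(n)\le m^*\le b(n)+3. \tag{7}$$

For $n$ above an absolute constant, $m^*\le b(n)+2$. The designs can be fixed in advance from any envelope of the responses.

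**Proof.** First, choose the ties. For a partition $\pi$ of $\{0,\dots,m\}$, let $f_\pi(i)$ be the smallest element of the block containing $i$, and put

$$\sigma(\pi)=\sum_{i=0}^m f_\pi(i).$$

The map $f_\pi$ determines $\pi$ and satisfies $f_\pi(i)\le i$. Each of the $\mathcal B_{m+1}-1$ partitions with more than one block has $1\le\sigma\le\binom{m+1}2$. Under Eq. (6), some $n$ of them share a value of $\sigma$. Assign them to the labelled mechanisms, and write $f_k$ for their maps.

Second, choose levels $0=\lambda_0<\lambda_1<\dots<\lambda_m$ and numbers $0<\theta_0<\dots<\theta_m$ such that

$$\theta_{t-1}<\frac{h_k(\lambda_t)-h_k(\lambda_{t-1})}{\beta_k}<\theta_t\qquad(k\in L,\ 1\le t\le m). \tag{8}$$

To do so, fix $\lambda_m>0$. For $t=m,\dots,2$, choose $\lambda_{t-1}\in(0,\lambda_t)$ with $\overline h(\lambda_{t-1})<\underline h(\lambda_t)/2$. Set $\theta_{t-1}=\underline h(\lambda_t)/2$ for $1\le t\le m$, and take $\theta_m>\overline h(\lambda_m)$. Then

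$$0\le h_k(\lambda_{t-1})/\beta_k<\theta_{t-1},\qquad 2\theta_{t-1}\le h_k(\lambda_t)/\beta_k<\theta_t,$$

which gives Eq. (8). The design is $l_{ki}=\lambda_{f_k(i)}$, and its tie partitions are the chosen ones. In session $i$, each mechanism either moves to the new level $\lambda_i$ or takes a level that it has already used.

Third, define

$$\Lambda_k(y)=\sum_{i=0}^m\frac{y_i-y_{f_k(i)}}{\theta_{f_k(i)}}. \tag{9}$$

This vanishes when $y$ is constant on the blocks of $\pi_k$. Fix $j\in L\setminus\{k\}$ and write $H(t)=h_j(\lambda_t)/\beta_j$. By Eq. (8), each increment of $H$ above level $s$ exceeds $\theta_s$, and each increment below level $s$ is less than $\theta_s$. Therefore

$$\frac{H(t)-H(s)}{\theta_s}>t-s\qquad\text{for all }t\ne s. \tag{10}$$

Since $f_j(f_k(i))\le f_k(i)$ and $H$ is increasing,

$$\begin{aligned}
\frac{\Lambda_k(Z_j)}{\beta_j}
&=\sum_i\frac{H(f_j(i))-H\big(f_j(f_k(i))\big)}{\theta_{f_k(i)}}\\
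&\ge\sum_i\frac{H(f_j(i))-H(f_k(i))}{\theta_{f_k(i)}}
\;>\;\sum_i\big(f_j(i)-f_k(i)\big)=0 .
\end{aligned}$$

The strict inequality uses Eq. (10) and $f_j\ne f_k$. The last equality uses the common value of $\sigma$. Each $\Lambda_k$ is thus a certificate, and Lemma 2 gives completeness.

Finally, put $N=b(n)+1\ge2$, so that $n\le\mathcal B_N-1$. Lemma A.1 gives $\mathcal B_{N+3}\ge\binom{N+3}2\mathcal B_N$. Hence Eq. (6) holds with $m=N+2=b(n)+3$. For large $N$, Lemma A.2 gives at least $\mathcal B_N$ partitions of $\{0,\dots,N+1\}$ with a common positive value of $\sigma$. The same construction then uses $b(n)+2$ sessions. The lower bound is Theorem 1. ∎

The envelope is used only to select the severities. Completeness holds against all competing increasing responses, including those outside the envelope.

## 4 Dependence on responses, seeding and passive occurrence

This section varies the assumptions of Theorem 2. Appendix A proves the corollaries and propositions.

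**Theorem 3 (arbitrary increasing responses).** Assume LL0, CL1, LL2 and PO. Let $r\ge2$, $\nu\ge1$ and $n\le(r\nu)!/(\nu!)^r$. For any levels $0=\lambda_0<\dots<\lambda_{r-1}$, there is a design with $m=r\nu+r-1$ sessions that is complete for all strictly increasing responses. In particular, $(1+o(1))b(n)$ sessions suffice without further information on the responses.

**Proof.** In reference session $t=1,\dots,r-1$, put every labelled mechanism at level $\lambda_t$. The healthy state is the reference for level $0$. The remaining sessions form the set $C=\{r,\dots,m\}$, of size $r\nu$.

Call a word $f:C\to\{0,\dots,r-1\}$ *balanced* if it takes each value $\nu$ times. Give the mechanisms distinct balanced words $f_k$, and set $l_{ki}=\lambda_{f_k(i)}$ on $C$. Define

$$\Lambda_k(y)=\sum_{i\in C}f_k(i)\big(y_{f_k(i)}-y_i\big). \tag{11}$$

Session $i$ is tied to reference $f_k(i)$ in $\pi_k$, so $\Lambda_k$ has the required vanishing property. Write $\Delta_{jt}=h_j(\lambda_t)-h_j(\lambda_{t-1})>0$. Expanding the response into these increments gives

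$$\Lambda_k(Z_j)=\sum_{t=1}^{r-1}\Delta_{jt}G_t,\qquad G_t=\sum_{i:\,f_k(i)\ge t}f_k(i)-\sum_{i:\,f_j(i)\ge t}f_k(i).$$

The two index sets have the same size, and the first carries the largest values of $f_k$. Thus $G_t\ge0$. Balanced words have equal Euclidean norms, so

$$\sum_tG_t=\sum_if_k(i)\big(f_k(i)-f_j(i)\big)=\tfrac12\|f_k-f_j\|^2.$$

Consequently,

$$\tfrac12\|f_k-f_j\|^2\min_t\Delta_{jt}\;\le\;\Lambda_k(Z_j)\;\le\;\tfrac12\|f_k-f_j\|^2\max_t\Delta_{jt}. \tag{12}$$

Lemma 2 gives completeness.

Words of length $r\nu$ have at most $(r\nu+1)^r$ compositions, and the balanced composition is the most frequent. Hence

$$\frac{(r\nu)!}{(\nu!)^r}\ge\frac{r^{r\nu}}{(r\nu+1)^r}. \tag{13}$$

Fix $\eta>0$. With $b=b(n)$, take $\nu=\lceil\log b\rceil$ and $r=\lceil(1+\eta)b/\nu\rceil$. The logarithm of the right side is $(1+\eta-o(1))\,b\log b$. By Lemma A.1, this exceeds $\log\mathcal B_{b+1}>\log n$ for large $n$. The design has $(1+\eta+o(1))b$ sessions, and $\eta$ is arbitrary. ∎

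**Remark 1 (verified absence).** The proof uses only increments of the responses. With one extra reference session, $\lambda_0$ may therefore be positive. If all mechanisms are labelled and PO holds, every signature is then recovered up to positive scale without a verified absence in any seeded state.

**Corollary 1 (irreversible seeding).** Assume PO, and require each severity to be nondecreasing from one session to the next. For all increasing responses, the minimum number of sessions is exactly the least $m\ge1$ with $\binom m{\lfloor m/2\rfloor}\ge n$.

**Corollary 2 (limited levels).** Allow each mechanism at most $r\ge2$ levels, including zero. Every complete design has $m>\log_rn$. Under PO and for fixed $r$, the minimum is $\log_rn+O(\log\log n)$.

For $r=2$, each labelled row $Z_k$ is a multiple of a binary vector. A nonzero nonnegative combination of the other rows respects $\pi_k$ exactly when it is a positive multiple of $Z_k$. Under PO, complete on/off designs are therefore the cone-independent families of [11,12].

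**Proposition 1 (accompanied mechanisms).** Let $J\subseteq L$.

(a) If some mechanism $k$ and some $\kappa>0$ satisfy $z_k\ge\kappa z_j$ on $S$ for every $j\in J$, then $m^*\ge|J|$.

(b) If each mechanism in $L\setminus J$ occurs alone in $S$ and has a response continuous at zero, then $m^*\le|J|+b(n)+3$.

With $J=L$, part (a) gives systems for which the acquisition of [1] is optimal. The saving nevertheless survives on some supports that contain no pure state.

**Proposition 2 (mixed passive states).** In the setting of Theorem 3, suppose that all increments $\Delta_{jt}$ lie in $[\Delta,\rho\Delta]$, with $\Delta>0$. Replace PO by the condition that $S$ contains a positive multiple of the indicator vector of every $s$-element subset of $L$, where $1\le s<(n-1)/(2\rho)$. Then the balanced words can be chosen so that the design is complete.

Exact repetition of an intensity is an idealization, as is exact absence. The last result allows errors in both. Normalize the true and competing responses to equal one at the highest recorded level. In both explanations, replace Eq. (2) by

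$$|z_k^{(i)}-h_k(l_{ki})|\le\tau\qquad(i\ge1). \tag{14}$$

**Proposition 3 (seeding errors).** Let all mechanisms be labelled, assume PO, and use the design of Theorem 3 under Eq. (14). Let $\Delta$ be the smallest true increment, and put $M=r\nu(r-1)$. If $M\tau\le\Delta/2$, every equivalent explanation has $A'=AT^{-1}$ with $T\ge0$ and

$$\sum_{j\ne k}T_{kj}\le\frac{6M\tau}{\Delta},\qquad\Big|\sum_jT_{kj}-1\Big|\le3\tau\qquad\text{for all }k.$$

With one single-mechanism session per mechanism and the same tolerance, the first sum can equal $(K-1)\tau$.

When $\Delta$ is of order $1/r$, the short designs of Theorem 3 thus have total mixing $O(\tau\log^3K)$ per row within the stated tolerance range.

## 5 Example with nine mechanisms and four sessions

**Example 1.** Let $K=n=9$, assume PO, and let the true responses be $h_k(l)=\beta_kl$ with unknown slopes. Competing responses need not be linear. Equation (8) holds with $\lambda_t=t(t+1)/2$ and $\theta_t=t+\frac12$. Table 2 lists nine partitions of $\{0,\dots,4\}$ with $\sigma=6$.

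**Table 2.** A complete design with four sessions.

| Mechanism $j$ | $f_j(1),\dots,f_j(4)$ | Severities | $\frac{15}{2}\Lambda_7(Z_j)/\beta_j$ |
|---|---|---|---|
| 1 | 0, 0, 3, 3 | 0, 0, 6, 6 | 48 |
| 2 | 0, 2, 0, 4 | 0, 3, 0, 10 | 21 |
| 3 | 0, 2, 2, 2 | 0, 3, 3, 3 | 15 |
| 4 | 1, 0, 1, 4 | 1, 0, 1, 10 | 30 |
| 5 | 1, 1, 0, 4 | 1, 1, 0, 10 | 22 |
| 6 | 1, 1, 3, 1 | 1, 1, 6, 1 | 25 |
| 7 | 1, 2, 1, 2 | 1, 3, 1, 3 | 0 |
| 8 | 1, 2, 2, 1 | 1, 3, 3, 1 | 4 |
| 9 | 1, 2, 3, 0 | 1, 3, 6, 0 | 16 |

Mechanism 7 has equal severities in sessions 1 and 3, and in sessions 2 and 4. Its certificate is proportional to $5(y_3-y_1)+3(y_4-y_2)$. Each difference is negative for some mechanism. Their weighted sum is positive for all eight competitors, so none of them can be absorbed into mechanism 7. Equation (9) supplies the other certificates.

Three sessions cannot suffice. Each of the six partitions of $\{0,1,2,3\}$ into three blocks contains one pair. If the pair contains $0$, merge the two singletons. Otherwise add $0$ to the pair. This matches them to six of the seven partitions with two blocks. All partitions are therefore covered by seven refinement chains, and Theorem 1 allows at most seven mechanisms. Hence $m^*=4$.

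## 6 Implications for test design

A complete design leaves the same transformations as the single-mechanism acquisition. The block form, the ambiguity dimension and the absorption regions of [1] therefore carry over unchanged. An incomplete design can alter a maintenance decision. In the proof of Theorem 1, a passive state containing only mechanism $j$ is also explained as containing mechanism $k$.

Repeated severities should be planned deliberately. If $n\ge2$ and one labelled mechanism receives a different positive severity in every session, its tie partition refines all the others. No finite number of such sessions is complete. Reinstalling the same orifice plate creates a useful tie even when its effect on the intensity has never been calibrated.

The capacity gained from additional levels grows quickly. Under the assumptions of Theorem 2, seven sessions can label at least 147 mechanisms, and twelve can label more than 350,000. On/off designs label fewer than 128 and 4096, respectively. Corollary 1 shows that this gain requires the ability to return to an earlier level.

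## 7 Limitations and conclusions

The results concern population records and require at least $K$ sensors. They count seeded states, while the work of preparing a state may grow with the number of mechanisms seeded. Equation (2) excludes interactions in which one mechanism changes the intensity of another. Proposition 3 treats seeding errors for the balanced design and does not treat sampling error. A loose envelope can force very small severities in Theorem 2.

Two gaps remain. Under the assumptions of Theorem 2, the minimum is located among four consecutive integers, or three for large $n$, but is not determined exactly. It is also open whether, under PO, a design that works for all increasing responses can use $b(n)+O(1)$ sessions.

Within the model, no acquisition reproduces the information of $n$ single-mechanism labels in fewer than $b(n)\sim\log n/\log\log n$ sessions. Under pure passive occurrence and continuity at zero, this limit is attained to within three sessions.

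## Appendix A. Partition estimates and remaining proofs

The appendix uses Dobiński's formula $\mathcal B_N=e^{-1}\sum_{v\ge0}v^N/v!$ and the recurrence $\mathcal B_{N+1}=\sum_j\binom Nj\mathcal B_{N-j}$. Put $\gamma_N=\mathcal B_{N+1}/\mathcal B_N$.

**Lemma A.1 (growth).** The ratios $\gamma_N$ are nondecreasing, and $N/\log N-1\le\gamma_N\le N+1$ for $N\ge3$. Hence $\log\mathcal B_N\sim N\log N$ and $b(n)\sim\log n/\log\log n$. Moreover, $\mathcal B_{N+3}\ge\binom{N+3}2\mathcal B_N$ for $N\ge2$.

**Proof.** Dobiński's formula and the Cauchy–Schwarz inequality give monotonicity. Thus $\mathcal B_{N-j}\ge\gamma_N^{-j}\mathcal B_N$, and the recurrence gives

$$\gamma_N\ge(1+1/\gamma_N)^N. \tag{15}$$

It follows that $(\gamma_N+1)\log\gamma_N\ge N$. This proves the lower bound when $\gamma_N\le N$, and the other case is immediate. A new element can be added to a partition of $N$ objects in at most $N+1$ ways, which proves the upper bound. Summing $\log\gamma_N$ and inverting gives the asymptotic statements.

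For $N\ge3$, we have $\gamma_N\ge\gamma_3=3$. The first three binomial terms in Eq. (15) give

$$\frac{\mathcal B_{N+3}}{\mathcal B_N}\ge\gamma_N^3\ge\gamma_N^2+N\gamma_N+\binom N2\ge9+3N+\binom N2>\binom{N+3}2 .$$

For $N=2$, the claim is $52\ge10\cdot2$. ∎

**Lemma A.2 (a frequent value of $\sigma$).** For large $N$, at least $\mathcal B_{N-2}$ partitions of $\{0,\dots,N-1\}$ share a positive value of $\sigma$.

**Proof.** Use the urn model of Stam [15]. Draw $V$ with $P(V=v)=v^N/(e\,v!\,\mathcal B_N)$, and colour the $N$ points independently and uniformly with $V$ colours. For a fixed partition with $j$ blocks and any $v\ge j$, the probability of obtaining that partition together with $V=v$ is $1/(e\,(v-j)!\,\mathcal B_N)$. The partition is therefore uniform, and $V$ is its number of blocks plus an independent Poisson variable of mean one.

Harper [16] proved that the generating polynomial of the number of blocks has only real, nonpositive zeros. That number is thus distributed as a sum of $N$ independent Bernoulli variables. Hence $\operatorname{Var}V\le N/4+1$, while $EV=\gamma_N$. By Chebyshev's inequality, $|V-\gamma_N|\le2\sqrt N$ with probability at least $3/4$.

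Condition on such a value $v$. For large $N$, Lemma A.1 gives $v\ge N/(2\log N)$. Write $\sigma=\sum_{t=0}^{N-2}X_t$, where $X_t$ counts the points $i$ with $f_\pi(i)>t$. Let $D_t$ be the number of colours among $0,\dots,t$. Given these colours, $X_t$ is binomial with parameters $N-1-t$ and $1-D_t/v$.

Changing one colour changes $D_t$ by at most one, so the Efron–Stein inequality [17] gives $\operatorname{Var}D_t\le N$. Therefore $\operatorname{Var}X_t\le N+N^3/v^2=O(N\log^2N)$. By the triangle inequality, the conditional standard deviation of $\sigma$ is $O(N^{3/2}\log N)$.

The conditional mean, regarded as a function of real $v>1$, satisfies

$$\mu(v)=\sum_{t=0}^{N-2}(N-1-t)(1-1/v)^{t+1},\qquad 0\le\mu'(v)\le\frac N{v^2}\sum_{t\ge0}(t+1)(1-1/v)^t=N.$$

Thus $|\mu(v)-\mu(\gamma_N)|\le2N^{3/2}$. A second use of Chebyshev's inequality places $\sigma$ in a fixed interval of length $O(N^{3/2}\log N)$ with probability at least $1/2$. Some value is therefore shared by at least $c\,\mathcal B_N/(N^{3/2}\log N)$ partitions, for an absolute $c>0$.

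By Lemma A.1, $\mathcal B_N/\mathcal B_{N-2}\ge(1-o(1))N^2/\log^2N$. The count therefore exceeds $\mathcal B_{N-2}$ for large $N$. The shared value is positive, because only one partition has $\sigma=0$. ∎

**Corollary 1.** Let $J_k=\{i:l_{ki}>l_{k,i-1}\}\subseteq\{1,\dots,m\}$. For nondecreasing severities, $\pi_k$ refines $\pi_j$ exactly when $J_j\subseteq J_k$. By Theorem 1, no set in this family contains another. Sperner's theorem [5] bounds the size of such a family by $\binom m{\lfloor m/2\rfloor}$.

Conversely, choose distinct sets $J_k$ of size $\lceil m/2\rceil$, and raise the severity of mechanism $k$ exactly in these sessions. The functional $\Lambda_k(y)=\sum_{i\in\{1,\dots,m\}\setminus J_k}(y_i-y_{i-1})$ is a certificate, because $J_j\setminus J_k$ is nonempty for $j\neq k$. Lemma 2 applies. ∎

**Corollary 2.** Each tie partition is determined by a nonzero word in $\{0,\dots,r-1\}^m$. Theorem 1 gives $n<r^m$. The upper bound follows from Theorem 3 and Eq. (13), with $r$ fixed. ∎

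**Proposition 1.** (a) If $m<|J|$, the rows $Z_j$, $j\in J$, are linearly dependent, since their zeroth entries vanish. Choose $v\ne0$ supported on $J$ with $v^\top Z=0$. These rows are nonzero, so $v$ has at least two nonzero entries. For small $\eta>0$, the matrix $T=I+\eta e_kv^\top$ is invertible and satisfies $TZ=Z$. On $S$,

$$(Tz)_k\ge(1-\eta\|v\|_1/\kappa)z_k\ge0.$$

It has a nonzero off-diagonal entry in a labelled column. By Lemma 1, the design is incomplete.

(b) Seed each mechanism of $J$ alone. If $L\setminus J$ is nonempty, add the design of Theorem 2 for $L\setminus J$, with $J$ absent. By LL2, the passive and seeded states span $\mathbb R^K$, so Lemma 1 describes all explanations. Equation (4) on the single-mechanism sessions fixes the columns of $T$ in $J$ up to positive scale. The argument of Lemma 2, applied to the other sessions with labelled set $L\setminus J$, fixes the remaining labelled columns. ∎

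**Proposition 2.** The indicator vectors span $\mathbb R^L$, so $S$ spans $\mathbb R^K$ and Lemma 1 applies. Every row of $T$ is nonnegative on these vectors.

We use the following observation. Let $J\subseteq L$, and suppose that a row of $T$ vanishes at a vector $\omega$ that is positive on $J$, zero elsewhere, and satisfies $s\max_j\omega_j<\sum_j\omega_j$. Then the row vanishes on $\mathbb R^J$. Indeed, the indicators of the $s$-element subsets of $J$ have convex hull $\{y\in[0,1]^J:\sum y_j=s\}$. The point $s\omega/\sum_j\omega_j$ has all its coordinates in $J$ strictly between zero and one. A linear functional that is nonnegative on the hull and zero at this point vanishes on the hyperplane $\sum y_j=s$. That hyperplane spans $\mathbb R^J$.

The reflection $f\mapsto\bar f=r-1-f$ pairs the balanced words without fixed points. Choose $\lfloor n/2\rfloor$ pairs, and one further word if $n$ is odd. All balanced words have the same distance $\xi>0$ from the constant word $(r-1)/2$, and

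$$\|f_k-f\|^2+\|f_k-\bar f\|^2=4\xi^2 .$$

For $k\in L$, put $\omega_j=\Lambda_k(Z_j)$. Equation (12) gives $\sum_j\omega_j\ge(n-1)\Delta\xi^2$ and $\max_j\omega_j\le2\rho\Delta\xi^2$. It also shows that $\omega$ is positive exactly on $L\setminus\{k\}$. By Eq. (5) and the observation, $T_{kj}=0$ on this set. Equation (4) then gives $T_{kk}>0$.

For $k\in U$, row $k$ vanishes at the first reference state. The labelled entries of this state lie in $[\Delta,\rho\Delta]$, and $s\rho<n$. The observation with $J=L$ gives $T_{kj}=0$ for all $j\in L$. ∎

**Proposition 3.** The column-space argument of Lemma 1 is unchanged, and PO gives $T\ge0$. Since $M\ge2$ and $\Delta\le1$, we have $\tau\le1/4$. In the highest reference session, all true and competing intensities lie in $[1-\tau,1+\tau]$. Each row sum of $T$ therefore lies between $(1-\tau)/(1+\tau)$ and $(1+\tau)/(1-\tau)$. This gives the second bound and $T_{kk}\le2$.

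Errors of size at most $\tau$ change Eq. (11) by at most $2\tau\sum_if_k(i)=M\tau$. Distinct balanced words differ in at least two places. Hence Eq. (12) gives $\Lambda_k(Z_j)\ge\Delta-M\tau\ge\Delta/2$ for $j\ne k$. Also $\Lambda_k(Z_k)\ge-M\tau$ and $\Lambda_k((TZ)_k)\le M\tau$. Therefore

$$M\tau\ge-2M\tau+\frac\Delta2\sum_{j\ne k}T_{kj},$$

which is the first bound.

For single-mechanism sessions, let the true seeded states be $e_1,\dots,e_K$. The matrix with ones on the diagonal and $\tau$ elsewhere is nonnegative and invertible, and its columns satisfy Eq. (14). Its off-diagonal row sums equal $(K-1)\tau$. ∎
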